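# INDEX POLICIES WITHIN A CONSTANT OF BAYES OPTIMAL FOR MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

We study Bayesian adaptive control of a finite irreducible Markov decision process with an unknown transition law and normal rewards with unknown means. For independent priors, we show that the least Bayes regret over $N$ periods equals a sum of regrets of one-armed bandit problems, one for each state-action pair, up to a bounded term. The sum is of order $\log^2N$. A policy built from the Gittins indices of these problems earns within a constant of the Bayes optimal policy, uniformly in the horizon or the discount factor.

*Key words.* Markov decision processes, Bayesian adaptive control, Gittins index, regret.

**1. Introduction.** Consider a finite Markov decision process (MDP) whose transition law and mean rewards are unknown and have a prior distribution. The best policy solves a dynamic program whose state contains the posterior of every state-action pair (Bellman and Kalaba 1959, Martin 1967). For bandits, the theorem of Gittins (1979) splits this program into one stopping problem per arm.

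Theorem 1 shows that an irreducible MDP splits in the same way, up to a bounded error. To each pair $z$ we attach a one-armed bandit problem with least regret $B_z(N)$. The Bayes optimal reward over $N$ periods is then
$$V_N^*=N\,\mathbf Eg^*-\sum_zB_z(N)+O(1),$$
where $g^*$ is the optimal average reward under complete information. An index policy attains this value up to $O(1)$. Both statements also hold for the discounted reward with factor $1-1/N$.

Our starting point is Burnetas and Katehakis (1997), who extended the theory of Lai and Robbins (1985) to irreducible MDPs. They showed that the best regret of a uniformly fast policy at a fixed law $P$ is $\mathbf M(P)\log N+o(\log N)$. Their constant is a sum of one term per pair, and it is attained by inflating the estimated optimality equations one pair at a time. The theory has since been extended to coupled parameters (Graves and Lai 1997, Ok, Proutiere and Tranos 2018) and to communicating MDPs (Boone and Maillard 2025, Boone 2025). All these results concern the leading term, at a fixed parameter, within a restricted class of policies. We show that under the Bayes criterion the separation into pairs accounts for every unbounded term of the regret, with no restriction on the competing policies.

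For bandits, Lai (1987) found the leading term of the Bayes regret; see also Chang and Lai (1987) and Burnetas and Katehakis (2003). For MDPs, the guarantees known to us are much coarser. They include Bayes regret of order $\sqrt N$, up to logarithms, for posterior sampling (Osband, Russo and Van Roy 2013). They also include approximations of the Bayes policy to a fixed accuracy (Kolter and Ng 2009, Guez, Silver and Dayan 2012). Ghavamzadeh et al. (2015) give a survey. Treating each state as a bandit was proposed as a heuristic by Duff and Barto (1997) and Meuleau and Bourgine (1999). Theorem 1 justifies a version of that heuristic.

Several tools are borrowed. The regret identity and the device of counting policy improvements come from Burnetas and Katehakis (1997). The scale $\log(N/n)$ comes from Lai (1987), and the use of the running minimum of an index from Weber (1992). Lattimore (2016) and Russo (2021) bound Gittins indices from below by explicit stopping rules, as we do.

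In §2 we give the model. In §3 we define the one-armed problems and the policy, and state the main theorem. In §4 we collect facts about the regret and the indices. The lower bound is proved in §5 and the upper bound in §6. Special cases and limitations are discussed in §7. Lemmas 1 to 4 are proved in Appendix A.

**2. The Bayesian model.** There are $s$ states, each with finitely many actions and at least two. The $i$th use of the pair $z=(x,a)$ yields a reward $r_{z,i}=m_z+\sigma_z\varepsilon_{z,i}$ and a next state $Y_{z,i}$ with law $p_z$. The $\varepsilon_{z,i}$ are standard normal, and given the parameters all the $\varepsilon_{z,i}$ and $Y_{z,i}$ are independent. The numbers $\sigma_z>0$ are known, while $m_z$ and $p_z$ are unknown.

In period $j=1,2,\dots$ the state is $X_j$ and the pair used is $Z_j$. The *count* $T_j(z)$ is the number of uses of $z$ before period $j$. A *policy* chooses actions from the observed history, possibly at random. A *deterministic policy* $f$ assigns an action to each state.

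ASSUMPTION (A).

(1) Under the prior all the $m_z$ and $p_z$ are independent, and each $m_z$ has a nondegenerate normal law.

(2) Each $p_z$ has an arbitrary law on a compact convex set $\Theta_z$. Every deterministic policy is irreducible for every choice of rows from these sets.

By compactness, all mean passage and return times are at most $D-1$ for some $D$. Fix an integer $N\ge2D$ and put $\ell(n)=1+\log^+(N/n)$. The letters $c,C$ denote positive constants that depend on the model and the prior, but not on $N$. A *dyadic* number is one of $1,2,4,\dots$. We use the $L_1$ norm for probability vectors and the maximum norm for functions, and write $\operatorname{sp}(v)=\max v-\min v$.

**2.1. Unobservable quantities.** (i) *Gains and advantages.* Let $g_f$, $h_f$ and $\mu_f\ge1/D$ be the average reward, bias and stationary law of $f$. For $z=(x,a)$, let $f^z$ be $f$ with its action at $x$ replaced by $a$. Put
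$$\alpha_f(z)=m_z+p_zh_f-h_f(x)-g_f,\qquad \Delta_f(z)=g_{f^z}-g_f=\mu_{f^z}(x)\alpha_f(z).$$
The difference $h_{f'}-h_f$ solves the Poisson equation of $f'$ for the reward $\alpha_f$. Hence
$$g_{f'}-g_f=\sum_x\mu_{f'}(x)\alpha_f(x,f'(x)),\qquad \operatorname{sp}(h_{f'}-h_f)\le C\max_x|\alpha_f(x,f'(x))|.\tag{2.1}$$

Almost surely the $g_f$ are distinct. Let $f^*$ be the best deterministic policy, with gain $g^*$ and bias $h^*$, and let $\phi=-\alpha_{f^*}\ge0$. For any $f$, with $v=h^*-h_f$,
$$\phi(z)+\alpha_f(z)=g^*-g_f+v(x)-p_zv,\qquad \operatorname{sp}(v)\le C(g^*-g_f).\tag{2.2}$$

Let $f_{-z}$ be the best deterministic policy that does not use $z$. Write $\alpha_z$ and $\Delta_z$ for $\alpha_f(z)$ and $\Delta_f(z)$ at $f=f_{-z}$. Then $\phi(z)=\alpha_z^-$. We call $z$ *optimal* if $f^*$ uses it, that is, if $\alpha_z>0$.

(ii) *Frames.* A *frame* is a pair $(u,d)$ of functions on the states with $1\le d\le D$. In the *frame of $f$ at $x$*, $u(y)$ and $d(y)-1$ are the expected reward and the expected time from $y$ until $x$ is reached under $f$. Both are zero at $y=x$. This frame involves only the parameters of the pairs that $f$ uses outside $x$. By a renewal argument, for $z=(x,a)$,
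$$g_{f^z}=\frac{m_z+p_zu}{p_zd},\qquad \alpha_f(z)=m_z+p_z(u-g_fd).\tag{2.3}$$

**2.2. Optimality criteria.** We treat two sequences of weights, each with sum $N$:
$$\omega_j=\mathbf 1(j\le N)\qquad\text{or}\qquad\omega_j=(1-1/N)^{j-1}.$$
Let $V_N^\pi$ be the expected weighted sum of rewards under $\pi$, and let $V_N^*=\sup_\pi V_N^\pi$. Expectations include the prior. The *Bayes regret* is $R_N^\pi=\mathbf E\sum_j\omega_j\phi(Z_j)$.

**2.3. Estimators.** Fix a pair $z$, which we often omit from the notation. Let $\mathbf E_n$ denote posterior expectation after $n$ uses, and let $(m',p')$ be a draw from this posterior, with mean $(\bar m_n,\bar p_n)$. The variable $m'$ is independent of $p'$ and normal, with variance between $c/(n+1)$ and $C/(n+1)$. With $\hat p_n$ the empirical law of the first $n$ transitions, put
$$e_z(n)=n^{-1/2}\Big|\sum_{i\le n}\varepsilon_{z,i}\Big|+\sqrt n\,\|\hat p_n-p_z\|,\qquad \tilde e_z(n)=\sqrt n\,\mathbf E_n\|p'-\hat p_n\|.$$
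Let $K=2+\max_z|\lfloor m_z\rfloor|$, and define $K_z$ in the same way with $z$ left out. For dyadic $t$ put
$$\Lambda_t=K\Big(1+\max_z\max_{1\le n<2t}\frac{e_z(n)+\tilde e_z(n)}{\min\{\log(8t/n),\sqrt n\}}\Big),$$
and set $\Lambda_n=\Lambda_t$ for $t\le n<2t$. For real $t\ge1$, let $\mathcal B_t$ be the event that $\Lambda_{t'}>\ell(t')^{1/100}$ for some dyadic $t'\le t$.

Finally, let $\mathcal G_z$ be generated by all rows, transitions and noises $\varepsilon$, by all means other than $m_z$, and by $\lfloor m_z\rfloor$. The variables $K$ and $\Lambda_t$ are $\mathcal G_z$-measurable for every $z$.

LEMMA 1. (i) $\mathbf P(\Lambda_t>y)\le Ce^{-cy}$ *and* $\mathbf P(\mathcal B_t)\le C\exp(-c\,\ell(t)^{1/100})$.

(ii) *For dyadic $t$ and $1\le n<2t$, we have $\Lambda_n\le C\Lambda_t\log(8t/n)$, $|\bar m_n|\le C\Lambda_t$, and*
$$|\bar m_n-m_z|+K\,\mathbf E_n\|p'-p_z\|\le C\Lambda_n/\sqrt n.$$

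(iii) *Given $\mathcal G_z$, the density of $m_z$ is at most $CK$. The same holds for $\alpha_z$, and for $g_f$ whenever $f$ uses $z$.*

**3. Index policies and the main theorem.** Fix a pair, a frame $(u,d)$ and a *charge* $\lambda\in\mathbb R$. Regard each use of the pair as the start of an excursion that ends on return to its state. Define
$$\xi_i=r_i+u(Y_i)-\lambda d(Y_i),\qquad\beta_n=\prod_{i\le n}\big(1-d(Y_i)/N\big),\qquad\beta_\infty=0.$$
The *Gittins index* after $n$ uses is the following supremum over stopping times:
$$\nu_n(u,d)=\sup_{\tau>n}\frac{\mathbf E_n\sum_{n<i\le\tau}\beta_{i-1}(r_i+u(Y_i))}{\mathbf E_n\sum_{n<i\le\tau}\beta_{i-1}d(Y_i)}.$$
It is at least $\bar\gamma_n(u,d)=(\bar m_n+\bar p_nu)/\bar p_nd$.

We use one classical fact (Gittins, Glazebrook and Weber 2011, Chapter 2). The time $\inf\{i>n:\nu_i\le\lambda\}$ maximizes $\mathbf E_n\sum_{n<i\le\tau}\beta_{i-1}\xi_i$ over all possibly randomized stopping times $\tau>n$. The maximum is positive if and only if $\nu_n>\lambda$.

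Put $\alpha=m_z+p_z(u-\lambda d)$ and $\Delta=\alpha/p_zd$. Given the parameters, the three variables
$$\sum_{i\le\tau}\beta_{i-1}\xi_i,\qquad \alpha\sum_{0\le i<\tau}\beta_i,\qquad N\Delta(1-\beta_\tau)\tag{3.1}$$
have the same mean. Therefore $\tau(\lambda)=\inf\{n\ge1:\nu_n\le\lambda\}$ minimizes, over $\tau\ge1$, the loss
$$\mathbf E\Big[\alpha^-\sum_{0\le i<\tau}\beta_i+N\Delta^+\beta_\tau\Big].\tag{3.2}$$

In the *one-armed problem of $z$*, the parameters of all other pairs are known. The frame is that of $f_{-z}$ and the charge is $g_{f_{-z}}$. Let $\tau_z$ be the optimal rule. The least loss, averaged over the prior, is $B_z(N)=B_z'+B_z''$, where
$$B_z'=\mathbf E\Big[\phi(z)\sum_{0\le i<\tau_z}\beta_i\Big],\qquad B_z''=N\,\mathbf E[\Delta_z^+\beta_{\tau_z}].$$
These are the costs of trying an inferior pair and of abandoning a superior one. Put $\mathbf B(N)=\sum_zB_z(N)$.

We now define the index policy $\pi_0$. For dyadic $t$, *epoch $t$* consists of the periods $t,\dots,2t-1$. Let
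$$w(n,t)=\ell(t)^{1/10}\log^2(8t/n)/\sqrt n.$$

(I) At the start of epoch $t$, let $F_t(x)$ be an action used most often at $x$ in the preceding epoch; $F_1$ is arbitrary. Compute the frame $(\hat u,\hat d)$ of $F_t$ at each state, using the posterior means as parameters.

(II) In each period of the epoch, choose a pair at the current state with the largest index
$$\mathbf U=\min\big\{\nu_n(\hat u,\hat d),\ \bar\gamma_n(\hat u,\hat d)+w(n,t)\big\}.$$
Here $n$ is the count of the pair, and $\mathbf U=\infty$ if $n=0$.

This is policy iteration with Gittins indices in the improvement step. The cap $w$ postpones the last part of the exploration of a pair until its frame is known accurately. Each index requires a stopping problem for the posterior of a single pair.

THEOREM 1. *Under assumption* (A), *for either sequence of weights and all $N\ge2D$:*

(i) $R_N^\pi\ge\mathbf B(N)-C$ *for every policy $\pi$.*

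(ii) $R_N^{\pi_0}\le\mathbf B(N)+C$.

(iii) $c\log^2N\le B_z(N)\le C\log^2N$ *for every pair $z$.*

(iv) $V_N^*=N\,\mathbf Eg^*-\mathbf B(N)+O(1)$, *and* $V_N^*-V_N^{\pi_0}\le C$.

PROOF. Claims (i), (ii) and (iii) are Theorem 2, Theorem 3 and Proposition 5. Claim (iv) follows from (i), (ii) and Proposition 1. □

Gaps $\phi(z)$ of order $k^{-1/2}$ contribute about $\ell(k)$ to $B_z(N)$, for each dyadic $k\le N$. A bounded total error thus requires errors that are summable over these scales. We repeatedly use the fact that $\sum\ell(k)^{-2}\le C$, the sum being over dyadic $k\le N$.

**4. The regret function, state frequencies and indices.** The first two results hold under every policy.

PROPOSITION 1. $|V_N^\pi-N\,\mathbf Eg^*+R_N^\pi|\le C$.

PROOF. We have $m_{Z_j}=g^*-\phi(Z_j)+h^*(X_j)-p_{Z_j}h^*$. In expectation, $p_{Z_j}h^*$ may be replaced by $h^*(X_{j+1})$. Since $\omega_j$ is nonincreasing, summation by parts bounds the bias terms by $\mathbf E\operatorname{sp}(h^*)\le C\,\mathbf EK$. □

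PROPOSITION 2. *Let $t$ be dyadic and let $I$ be an interval of periods below $2t$. For every function $v$,*
$$\Big|\sum_{j\in I}\big(v(X_j)-p_{Z_j}v\big)\Big|\le C\operatorname{sp}(v)\Lambda_t\sqrt t/K.$$
*Every state is visited at least $c|I|-C\Lambda_t\sqrt t$ times during $I$.*

PROOF. Up to a telescoping sum, the sum equals $\sum_{j\in I}(v(X_{j+1})-p_{Z_j}v)$. Group its terms by pair and use the definition of $\Lambda_t$.

For the second claim, let $v(y)$ be the largest mean time to reach $x$ from $y$ under a deterministic policy, with $v(x)=0$. By the optimality equation of that problem, each summand is at least $1$ if $X_j\ne x$. It is at least $-D$ otherwise. □

The next two lemmas hold for every posterior of a single pair and every $\Gamma\ge1$.

LEMMA 2. *Suppose that $\|u\|,|\lambda|,|\bar m_n|\le\Gamma$.*

(i) *Some stopping time $\tau>n$ satisfies* $\mathbf E_n[\alpha^-(\tau-n)+N\Delta^+\mathbf 1(\tau<\infty)]\le C\Gamma^2\sqrt N$.

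(ii) *If $\nu_n\le\lambda$, then* $N\,\mathbf E_n[\Delta^+\min(1,b\Delta^+)]\le C\Gamma^3b$ *for all $b\ge1$.*

LEMMA 3. *Suppose that $\|u\|,\|\tilde u\|,|\lambda|,|\bar m_n|\le\Gamma$ and $\|u-\tilde u\|,\|d-\tilde d\|\le\delta$. If $\nu_n(u,d)>\lambda$, then $\nu_n(\tilde u,\tilde d)>\lambda-C\Gamma\delta$.*

Let $\nu_n^f(z)$ be the Gittins index of $z$ in the true frame of $f$. Its largest shortfall is $G_z^f=\sup_{n\ge1}(g_{f^z}-\nu_n^f(z))^+$.

LEMMA 4. (i) $\nu_n^f(z)\ge g_{f^z}-C\Lambda_n/\sqrt n$. *There is $c>0$ such that $\Lambda_n\le c\sqrt{\ell(n)}$ implies* $\nu_n^f(z)>g_{f^z}+c\sqrt{\ell(n)/n}$.

(ii) $\mathbf E[G_z^f\Lambda_t^3]\le C/\sqrt N$ *for every $t$.*

(iii) *If $f$ does not use $z$, then* $\mathbf E[\Delta_f(z)^+\min(1,\Delta_f(z)^+);\ \inf_{n\ge1}\nu_n^f(z)<g_f]\le C/N$.

(iv) $N\,\mathbf E[\Delta_z^+;\ \tau_z<\infty]\le B_z''+C$.

**5. The lower bound for the regret.** We turn an arbitrary policy $\pi$ into a stopping rule for each one-armed problem. The difficulty is double counting: one bad action both explores an inferior pair and neglects optimal pairs. We divide its cost among these problems by weights $\vartheta_z$.

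In this section each pair has the frame and charge of its one-armed problem. Put $s_z(n)=n^{-1/2}\sum_{i\le n}\xi_{z,i}$ and $s_z(0)=0$. For some constant $C_0$,
$$|s_z(n)-\sqrt n\,\alpha_z|\le C_0K_ze_z(n).\tag{5.1}$$
The *safe rule* is $\bar\tau_z=\inf\{1\le n\le N:s_z(n)\le-\ell(n)^2\}$, with $\inf\varnothing=\infty$.

Let $\eta(n)=\ell(n)^{1/8}$ and $\kappa(n)=(n/N)^{1/4}$, with the same values at $0$ as at $1$. For dyadic $n\le N$ and a large constant $C_1$, put
$$\epsilon_n=C_1\frac{\ell(n)^2+\Lambda_n}{\sqrt n},\qquad Q_n=n\epsilon_n\sum_z\mathbf 1(|\alpha_z|\le\epsilon_n),\qquad\chi_n=\kappa(2n)+\mathbf 1(\mathcal B_n).$$
The sequence $\chi_n$ is nondecreasing. Sums involving $Q_n$ run over dyadic $n\le N$.

LEMMA 5. (i) $\mathbf E\sum_n\chi_nQ_n\le C$.

(ii) $N\,\mathbf E[\Delta_z^+;\ \bar\tau_z<\infty]\le C$.

(iii) *For dyadic $n\le N$,* $\phi(z)\sum_{n\le i<\bar\tau_z}\beta_i\le C\sum_{n'\ge n}Q_{n'}$. *Also,* $\phi(z)\min(\bar\tau_z,N)\le CK+C\sum_nQ_n$.

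PROOF. (i) By Lemma 1(iii), $\mathbf E[\chi_nQ_n]\le C\,\mathbf E[\chi_nKn\epsilon_n^2]$. By Lemma 1(i) and the Cauchy–Schwarz inequality, this is at most $C\ell(n)^{-2}$.

(ii) Let $n$ be dyadic. If $\alpha_z>0$ and $n\le\bar\tau_z<2n$, then (5.1) gives $\alpha_z\le C\Lambda_n/\sqrt n$ and $\Lambda_n\ge c\ell(n)^2$. By Lemma 1 this case contributes at most $C(N/n)e^{-c\ell(n)^2}$. These terms have a bounded sum.

(iii) If $\phi(z)>0$ and $\bar\tau_z>n$, then $|\alpha_z|\le\epsilon_n$ by (5.1), so $n\phi(z)\le Q_n$. Sum over dyadic blocks, using $\sum_i\beta_i\le N$ for the last block and everything after it. □

Fix a small constant $c_0$. In period $j$, a pair $z$ with count $n$ is *clear* if both of the following hold.

(a) $\max(n,1)\le c_0N$, $n<\bar\tau_z$, $K_z\le\eta(n)$, and, when $n\ge1$, $\tilde e_z(n)\le\eta(n)$.

(b) $e_{z'}(i)\le\eta(i)$ for all $z'\ne z$ and all $1\le i\le\min(n,T_j(z'))$.

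A clear pair is *low*, *middle* or *high* according as $s_z(n)$ lies below, in or above the interval $[-C_0K_z\eta(n),C_0K_z\eta(n)]$. Define
$$\vartheta_z(j)=\begin{cases}1-\kappa(n)&\text{if $z$ is low,}\\ \kappa(n)/s&\text{if $z$ is middle,}\\0&\text{otherwise.}\end{cases}$$
This weight is determined by the history before period $j$ and the parameters of the other pairs. Let
$$Q=\sum_j\omega_j\phi(Z_j)\mathbf 1\big(T_j(Z_j)<\bar\tau_{Z_j}\big)$$
be the regret from uses that the safe rules allow.

LEMMA 6. $\mathbf B(N)\le\mathbf EQ+\mathbf E\sum_j\omega_j\sum_z\vartheta_z(j)\Delta_z^+ +C$.

PROOF. We construct a rule for the one-armed problem of $z$. Draw an independent period $\zeta$ with $\mathbf P(\zeta=j)=\omega_j/N$. For both sequences of weights, $\mathbf P(\zeta>j)\le\omega_j$. Run $\pi$ in the periods before $\zeta$, simulating the other pairs, and stop for good if the count of $z$ reaches $\bar\tau_z$. Otherwise let $n=T_\zeta(z)$ and proceed as follows.

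- If $z$ is low, stop with probability $1-\kappa(n)$.
- If $z$ is middle, continue with the rule of Lemma 2(i).
- In every remaining case, continue until $\bar\tau_z$.

We bound the loss (3.2). The uses before $\zeta$ cost at most the contribution of $z$ to $\mathbf EQ$. Stopping at $\bar\tau_z$ costs at most $C$, by Lemma 5(ii). Stopping when $z$ is low costs at most $N\,\mathbf E[\vartheta_z(\zeta)\Delta_z^+;\ z\text{ low}]$.

Next consider the cost of continuing until $\bar\tau_z$, which arises only if $\alpha_z<0$. Let $n'$ be the largest dyadic number not exceeding $\min(\max(n,1),N)$. If $z$ is high, then $e_z(n)>\eta(n)$ by (5.1). Hence, if $z$ is high or not clear, either $\max(n,1)>c_0N$ or $\mathcal B_{n'}$ occurs, provided $c_0$ is small. In all cases the rule continues with probability at most $C\chi_{n'}$. By Lemma 5(i) and (iii), the expected cost is at most $C$.

Finally let $z$ be middle, with $n\ge1$, and write $\eta=\eta(n)$. The sample mean $\hat r_n$ of its rewards satisfies
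$$\hat r_n+\hat p_n(u-\lambda d)=s_z(n)/\sqrt n,\qquad|\bar m_n-\hat r_n|\le C(1+|\hat r_n|)/n.$$
Thus Lemma 2(i) applies with $\Gamma=C\eta^2$, and the further posterior loss is at most $C\eta^4\sqrt N$. With posterior probability at least $1/2$ we have $\|p'-\hat p_n\|\le2\eta/\sqrt n$, and then
$$m'+p'(u-\lambda d)\ge m'-\bar m_n-C\eta^2/\sqrt n.$$
Since $m'$ is normal and independent of $p'$, it follows that $\mathbf E_n\Delta_z^+\ge cn^{-1/2}\exp(-C\eta^4)$. The ratio of the further loss to $N\,\mathbf E_n\Delta_z^+$ is therefore at most
$$C\sqrt{n/N}\exp\big(C\sqrt{\ell(n)}\big)\le\kappa(n)/s,$$
if $c_0$ is small. For $n=0$ the same two bounds hold with $n$ replaced by $1$, since $\|u-\lambda d\|\le C\eta$.

The low and middle cases together thus cost at most $N\,\mathbf E[\vartheta_z(\zeta)\Delta_z^+]=\mathbf E\sum_j\omega_j\vartheta_z(j)\Delta_z^+$. Sum over $z$. □

LEMMA 7. *In every period, the weights of the optimal pairs sum to at most $1$.*

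PROOF. There are $s$ optimal pairs, so the claim is immediate if none is low. Suppose that an optimal pair $z$ is low, with count $n$. Then $e_z(n)>\eta(n)$ by (5.1). By (b), no other pair with count at least $n$ is clear. By the same argument, no optimal pair with a smaller count is low, since $z$ is clear. Every other optimal pair therefore has weight at most $\kappa(n)/s$. □

THEOREM 2. $R_N^\pi\ge\mathbf B(N)-C$ *for every policy $\pi$.*

PROOF. Let $z$ be optimal and let $v=h^*-h_{f_{-z}}$. The pair $z$ is the only one with a positive advantage over $f_{-z}$. So (2.1) and (2.2) give $\operatorname{sp}(v)\le C\alpha_z$ and
$$\Delta_z\le\phi(Z_j)+\alpha_z\mathbf 1(Z_j=z)+p_{Z_j}v-v(X_j).\tag{5.2}$$

Let $\bar\vartheta_z(i)$ be the weight that $z$ would have at count $i$ if (b) were dropped. While the count equals $i$, the sequence $\omega_j\vartheta_z(j)$ is nonincreasing and at most $\bar\vartheta_z(i)$. For dyadic $n\le N$ with $n\le\max(i,1)<2n$, (5.1) gives
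$$\bar\vartheta_z(i)\le\chi_n\mathbf 1(\alpha_z\le\epsilon_n).\tag{5.3}$$
Indeed, a low or middle optimal pair has $\alpha_z\le\epsilon_n$, and a low one forces $\mathcal B_n$.

Multiply (5.2) by $\omega_j\vartheta_z(j)$, sum over $j$, and take expectations on the event that $z$ is optimal. We may replace $p_{Z_j}v$ by $v(X_{j+1})$. Sum by parts over each stretch of constant count. The terms after $\phi(Z_j)$ then contribute at most
$$C\,\mathbf E\Big[\alpha_z^+\sum_i\bar\vartheta_z(i)\Big]\le C\,\mathbf E\sum_n\chi_nQ_n\le C.$$

For the terms $\phi(Z_j)$, apply Lemma 7 to the periods not counted in $Q$. Summed over optimal pairs, these terms contribute at most
$$R_N^\pi-\mathbf EQ+\mathbf E\sum_{z\text{ optimal}}Q\max_i\bar\vartheta_z(i).$$
By Lemma 5(iii), $Q\le CK+C\sum_{n'}Q_{n'}$. Suppose the maximum is positive, and let $n$ correspond to a maximizing $i$ as in (5.3). Then $\alpha_z\le\epsilon_n$, so Lemma 1(ii) gives
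$$\sum_{n'<n}Q_{n'}\le C\sum_{n'<n}n'\epsilon_{n'}\le Cn\epsilon_n\le CQ_n.$$
For $n'\ge n$ we have $\chi_n\le\chi_{n'}$. Therefore $Q\max_i\bar\vartheta_z(i)\le CK+C\sum_{n'}\chi_{n'}Q_{n'}$, which has bounded expectation.

We have shown that $\mathbf E\sum_j\omega_j\sum_z\vartheta_z(j)\Delta_z^+\le R_N^\pi-\mathbf EQ+C$. Lemma 6 completes the proof. □

**6. Optimality of index policies.** We run $\pi_0$ forever and bound its regret over the first $H$ periods, for every $H$. Epochs are of three kinds. Rough epochs have a bounded total cost, stalled epochs account for the $B_z''$, and ordinary epochs account for the $B_z'$.

Let $J$ be the number of deterministic policies. Epoch $t$ is *rough* if $\Lambda_t>c_1\sqrt t$. The expected regret of all rough epochs is at most $C\sum_tt\,\mathbf E[K;\Lambda_t>c_1\sqrt t]\le C$.

By Proposition 2 we can choose $c_1$ so small that the following holds whenever $t$ is not rough. We have $t>2^{J+1}$, and every state is visited at least $ct$ times in each of the epochs $t/2^{J+1},\dots,t$.

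For a large constant $C_2$ and a small constant $c_2$, put
$$\delta_t(n)=\Lambda_t^2w(n,t),\qquad\delta_t=\delta_t(t),\qquad W_t=\max_{1\le n<2t}\big(C_2\Lambda_n/\sqrt n-c_2w(n,t)\big)^+.$$
We have $\delta_t\le C\delta_t(n)$ for $n<2t$, and $\sum_{n<2t}\delta_t(n)\le Ct\delta_t$. Summing the tail bound of Lemma 1(i) over dyadic blocks gives
$$\mathbf E[KW_t^2]\le Ct^{-1}\exp(-c\,\ell(t)^{1/10}).\tag{6.1}$$
With $t$ understood, define
$$\underline\nu_z^f=\min_{1\le n<2t}\nu_n^f(z),\qquad\underline U_z^f=\min(\underline\nu_z^f,\ g_{f^z}-W_t),\qquad G_t=\max_{z,f}(g_{f^z}-\underline\nu_z^f)^+.$$

LEMMA 8. *Suppose that $t$ is not rough. Let $t'$ be one of $t/2^J,\dots,t$, and let $f=F_{t'}$. In epoch $t'$, a pair $z$ with count $n\ge1$ satisfies:*

(i) $|\mathbf U-g_{f^z}|\le C\delta_t(n)$ *and* $\mathbf U\ge\underline U_z^f-C\delta_t$.

(ii) *If $z$ is chosen, then $\Delta_f(z)\ge-C\delta_t(n)$ and $\nu_n^f(z)>g_f-C\delta_t$.*

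PROOF. The pairs used by $f$ have counts of at least $ct$. A frame solves linear equations whose inverse matrix has norm at most $D$. So Lemma 1(ii) gives
$$\|\hat u-u\|+K\|\hat d-d\|\le C\Lambda_t/\sqrt t\le CK.$$
By (2.3) it follows that
$$|\bar\gamma_n(\hat u,\hat d)-g_{f^z}|\le C\Lambda_n/\sqrt n+C\Lambda_t/\sqrt t.$$
Since $\bar\gamma_n\le\mathbf U\le\bar\gamma_n+w(n,t')$, this proves the first claim of (i). It also shows that the capped estimate is at least $g_{f^z}-W_t-C\delta_t$.

Lemma 3 applies with $\Gamma=C\Lambda_t$ and $\delta=C\Lambda_t/\sqrt t$. Taking $\lambda$ just below $\min(\nu_n^f(z),g_{f^z})$ gives $\nu_n(\hat u,\hat d)\ge\underline U_z^f-C\delta_t$. This proves (i).

By (i), the pair that $f$ uses at the current state has index at least $g_f-C\delta_t$. Hence so does the chosen pair. Claim (ii) now follows from (i) and from Lemma 3 with the two frames interchanged. □

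Fix a large constant $C_3$. Call $f$ *stuck* if $\underline U_z^f\le g_f+C_3\delta_t$ for every $z$. The policy $f^*$ is always stuck. Let $L_t$ be the largest value of $g^*-g_f$ over stuck policies. By (2.1),
$$L_t\le D(C_3\delta_t+G_t+W_t).\tag{6.2}$$

LEMMA 9. *Suppose that $t$ is not rough.*

(i) $g^*-g_{F_t}\le L_t+C\delta_t$.

(ii) *If $z$ is chosen in epoch $t$ at a count $n\ge1$, then $\phi(z)\le C(L_t+\delta_t(n))$.*

(iii) *Every interval $I$ in epoch $t$ satisfies* $\sum_{j\in I}\phi(Z_j)\le|I|L_t+Ct\delta_t$.

PROOF. (i) Let $f=F_{t'}$ and $f'=F_{2t'}$, with $t/2^J\le t'<t$. At its last use in epoch $t'$, the pair $(x,f'(x))$ has count at least $ct$ and has the largest index at $x$. Lemma 8(i) gives
$$\Delta_f(x,f'(x))\ge\big(\max_a\underline U_{(x,a)}^f-g_f\big)^+-C\delta_t.$$
By (2.1), $g_{f'}-g_f\ge D^{-1}(\max_z\underline U_z^f-g_f)^+-C\delta_t$.

Thus the gain never falls by more than $C\delta_t$. If $C_3$ is large, it rises strictly unless $f$ is stuck. It cannot rise strictly $J$ times in succession, so one of these $J$ policies $f$ is stuck. This proves (i).

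(ii) Combine (i), Lemma 8(ii) and (2.2).

(iii) Sum (2.2) over $I$ with $f=F_t$. The terms in $v$ total at most $C\Lambda_t\sqrt t$, by Proposition 2. The terms $-\alpha_f(Z_j)$ total at most $CK+C\sum_{n<2t}\delta_t(n)$, by Lemma 8(ii). Both bounds are at most $Ct\delta_t$. □

An epoch that is not rough is *stalled* if $L_t>2DC_3\delta_t$, and *ordinary* otherwise.

PROPOSITION 3. *The expected regret from stalled epochs in the first $H$ periods is at most* $(H/N)\sum_zB_z''+C(1+H/N)$.

PROOF. By Lemma 9(iii) and Lemma 4(iv), it suffices to show that
$$\mathbf E[L_t;\ t\text{ stalled}]\le\sum_z\mathbf E[\Delta_z^+;\tau_z<\infty]+C\iota_t,\qquad\mathbf E[\delta_t;\ t\text{ stalled}]\le C\iota_t,$$
where
$$\iota_t=t^{-1}\exp(-c\,\ell(t)^{1/10})+\ell(t)^{1/10}(tN)^{-1/2}+1/N.$$
Indeed, the sum of $t\iota_t$ over dyadic $t\le H$ is at most $C(1+H/N)$.

In a stalled epoch, take a stuck policy $f$ attaining $L_t$. Take a pair $z=(x,a)$ that maximizes $\Delta=\Delta_f(z)$. Then $L_t\le D\Delta$, so $\Delta>2C_3\delta_t$ and $f$ does not use $z$. In each error estimate below we fix $(f,z)$ and then sum over the finitely many choices.

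Suppose first that $g_{f^z}-W_t\le g_f+C_3\delta_t$. Then $0<\Delta\le2W_t$ and $L_t+\delta_t\le CW_t$. Condition on $\mathcal G_z$. This case contributes at most $C\,\mathbf E[KW_t^2]$ to either expectation, and (6.1) applies.

Otherwise $\underline\nu_z^f\le g_f+C_3\delta_t$, so $0<\Delta\le2G_z^f$. Condition on $\mathcal G_{(x,f(x))}$. This fixes $g_{f^z}$, $\underline\nu_z^f$, $G_z^f$ and $\delta_t$, while $g_f$ has density at most $CK$. The contribution of $\delta_t$ is thus at most $C\,\mathbf E[K\delta_tG_z^f]\le C\iota_t$, by Lemma 4(ii). For $L_t$ there are three cases.

*Case 1: $\underline\nu_z^f\ge g_f$.* Then $g_f$ lies in a conditionally fixed interval of length $C_3\delta_t$, and $L_t\le CG_z^f$. The contribution is again at most $C\,\mathbf E[K\delta_tG_z^f]$.

*Case 2: $\underline\nu_z^f<g_f$, $f=f_{-z}$ and $f^z=f^*$.* Then $L_t=\Delta_z$ and $\tau_z<\infty$. This gives the main term.

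*Case 3: $\underline\nu_z^f<g_f$, and $f\ne f_{-z}$ or $f^z\ne f^*$.* We claim that some pair $z'$, used by neither $f$ nor $f^z$, has $|\alpha_f(z')|\le C\Delta$. All pairs satisfy $\alpha_f(z')\le D\Delta$, so only the lower bound needs proof.

If $f\ne f_{-z}$, some $z'\ne z$ has $\alpha_f(z')>0$. If $f^z\ne f^*$, some $z'$ has $\alpha_{f^z}(z')>0$. This pair is not $(x,f(x))$, and $\alpha_f(z')\ge-C\Delta$ by (2.1). The claim follows.

The mean $m_{z'}$ has a bounded density. It is independent of $\Delta$, $\underline\nu_z^f$, $g_f$ and $\alpha_f(z')-m_{z'}$ jointly. Case 3 therefore contributes at most $C\,\mathbf E[\Delta^+\min(1,\Delta^+);\ \underline\nu_z^f<g_f]$. By Lemma 4(iii) this is at most $C/N$. □

PROPOSITION 4. *The expected regret from uses of $z$ in ordinary epochs in the first $H$ periods is at most* $B_z'+C(1+H/N)^2$.

PROOF. Let $\mathcal E_1=\{\phi(z)>1\}$, and let $\mathcal E_k=\{k^{-1/2}<\phi(z)\le(k/2)^{-1/2}\}$ for dyadic $k\ge2$. On $\mathcal E_k$ we have $\phi(z)\le CKk^{-1/2}$. Also, $\mathbf P(\mathcal E_k\mid\mathcal G_z)\le CKk^{-1/2}$.

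Fix a small constant $c_3$. The events with $k>c_3N/(1+H/N)$ contribute at most $\sum_kCH/k\le C(1+H/N)^2$. Fix any other $k$. Then $\ell=\ell(k)$ is as large as we please, and $\log(8\max(H,N)/k)\le C\ell$. It suffices to bound the contribution of $\mathcal E_k$ by
$$\mathbf E\Big[\phi(z)\sum_{0\le i<\tau_z}\beta_i;\ \mathcal E_k\Big]+C\ell^{-2}.\tag{6.3}$$
Put
$$k_0=k\ell^{1/2},\qquad k_1=\lceil k\ell^{10}\rceil,\qquad t_1=k\ell^{40},\qquad\epsilon=k^{-1/2}\ell^{-16}.$$
Let $\bar\Lambda$ be the maximum of $\Lambda_t$ over $k\le t\le\max(H,N)$. Let $\mathcal H$ be the event that $\bar\Lambda\le\ell$ and $\mathcal B_{t_1}$ does not occur. Since $\ell(t_1)\ge\ell/2$, its complement has probability at most $C\exp(-c\ell^{1/100})$.

*Step 1: the complement of $\mathcal H$.* In an ordinary epoch, a use at count $n\ge k$ requires $k^{-1/2}\le C\delta_t(n)$, by Lemma 9(ii). This forces $n\le Ck\bar\Lambda^4\ell^5$. Conditioning on $\mathcal G_z$ bounds the contribution by
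$$C\ell^5\,\mathbf E[K^2\bar\Lambda^4;\mathcal H^c]\le C\ell^{-2}.$$

From now on we work on $\mathcal E_k\cap\mathcal H$ and count all uses of $z$ in the first $H$ periods. Here $f_{-z}=f^*$ and $K\le\ell^{1/100}$, and no epoch with $k_0/2<t\le H$ is rough.

For a count $n$ whose dyadic block starts at or below $t_1$, we have $\Lambda_n\le(2\ell(n))^{1/100}$. Such a count contributes nothing to $G_t$, by Lemma 4(i). It contributes nothing to $W_t$ either, because $\sqrt n\,w(n,t)\ge\ell(n)^{1/10}$.

*Step 2: epochs $t\le t_1$.* Here $G_t=W_t=0$. By (6.2) and Lemma 9(ii), a use at a count $n\ge k_0$ would require
$$k^{-1/2}\le C\delta_t(n)\le C\ell^{2/100+1/10-1/4}(\log\ell)^2k^{-1/2}.$$
This is false for large $\ell$. For $1\le n<k_0$, Lemma 4(i) gives
$$\nu_n^{f^*}(z)>g^*-\phi(z)+c\ell^{1/4}k^{-1/2}\ge g^*.$$
So every use in these epochs is also made by the rule $\tau_z$.

*Step 3: epochs $t>t_1$.* Here $\delta_t+G_t+W_t\le C\ell^3/\sqrt{t_1}=C\epsilon/\ell$. By (6.2) and Lemma 9(ii), the bound of Step 1 applies to these epochs. Hence $z$ is used at most $k_1$ times in all.

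By Lemma 9(i) and (2.1), every pair used by $F_t$ has $\phi\le\epsilon$. So $F_t=f^*$ in all these epochs, unless some $z'\ne z$ has $0<\phi(z')\le\epsilon$. To bound this exception, fix a possible value $f$ of $f^*$ and integrate over $m_z$ and $m_{z'}$. These means shift $\alpha_f(z)$ and $\alpha_f(z')$ independently. The exception therefore meets $\mathcal E_k$ with probability at most $Ck^{-1/2}\epsilon$, and it contributes at most $C\ell k_1\epsilon/k\le C\ell^{-2}$.

*Step 4: the main term.* Outside the exception, Step 2 and Lemma 8(ii) show that $\nu_n^{f^*}(z)>g^*-\epsilon$ at every count $n\ge1$ at which $z$ is used. Since $\beta_i\ge1-Di/N$, the number of uses is at most
$$\sum_{0\le i<\tau_z}\beta_i+\frac{Dk_1^2}N+\sum_{1\le n<k_1}\mathbf 1\Big(g^*-\epsilon<\min_{1\le i\le n}\nu_i^{f^*}(z)\le g^*\Big).$$
For each fixed $f$ not using $z$, the mean $m_{(x,f(x))}$ moves $g_f$ and does not affect $\nu_i^f(z)$. So each indicator has expectation at most $C\epsilon$. The last two terms thus contribute at most
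$$C\ell k^{-1/2}\big(k^{-1/2}k_1^2/N+k_1\epsilon\big)\le C\ell^{21}e^{-\ell}+C\ell^{-5}.$$
This proves (6.3). □

THEOREM 3. $R_N^{\pi_0}\le\mathbf B(N)+C$.

PROOF. Adding the three kinds of epochs gives
$$\mathbf E\sum_{j\le H}\phi(Z_j)\le\sum_zB_z'+\frac HN\sum_zB_z''+C(1+H/N)^2.$$
Average over an independent $H$ with $\mathbf P(H\ge j)=\omega_j$. It satisfies $\mathbf EH=N$ and $\mathbf EH^2\le2N^2$. □

PROPOSITION 5. $c\log^2N\le B_z(N)\le C\log^2N$.

PROOF. For the upper bound, stop at the first $n\le N$ with $s_z(n)\le-CK_z\sqrt{\log N}$, and otherwise never. Given the parameters, $e_z(n)\le C\sqrt{\log N}$ for all $n\le N$, except with probability $N^{-2}$. By (5.1) the expected loss is at most
$$C+\mathbf E\min\big(N|\alpha_z|,\ CK_z^2\log N/|\alpha_z|\big).$$
This is at most $C\log^2N$, since $\alpha_z$ has a bounded density given $K_z$.

For the lower bound we may take $N$ large, because $B_z(N)\ge\mathbf E\phi(z)>0$. Let $2\le k\le\sqrt N$ be dyadic. The density of $\alpha_z$ is positive and continuous. By Lemma 1, the event $\mathcal E_k\setminus\mathcal B_{N^{3/4}}$ therefore has probability at least $ck^{-1/2}$. On it, $\tau_z\ge ck\log N$ by Lemma 4(i). Each such $k$ thus contributes at least $c\log N$ to $B_z'$. □

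**7. Special cases and limitations.**

MODEL 1 (KNOWN TRANSITIONS). If each $\Theta_z$ is a single point, then $\nu_n(u,d)=(\nu_n^0+p_zu)/p_zd$. Here $\nu_n^0$ is the usual Gittins index of a normal arm with discount factor $1-p_zd/N$. The policy then needs only the classical normal indices. In the frame of $f$, the effective horizon of $z$ is $N\mu_{f^z}(x)$, the approximate number of visits that its state would receive if $z$ were adopted.

MODEL 2 (MULTI-ARMED BANDIT). With one state, $u=0$ and $d=1$. Theorem 1 then says that capped Gittins indices with discount factor $1-1/N$ solve the undiscounted $N$-period problem up to a constant.

In every model, Theorem 1(iv) shows that the Bayes values of the finite horizon and discounted problems differ by a bounded amount.

The theorem has the following limits.

- The constant is uniform in $N$ only. Our proof makes it grow rapidly with the number of deterministic policies.
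- Dirichlet priors are covered only after truncation, or after mixing the rows with a fixed positive row, so that (A)(2) holds.
- The unknown normal means are used both to make near ties rare and to bound the indices from below. Models with known rewards are not covered.
- We do not know whether the cap $w$ can be removed.

**Appendix A**

PROOF OF LEMMA 1. (i) Let $e^*$ be the maximum of $e_z(i)$ over a dyadic block $n\le i<2n$. The maximal form of Hoeffding's inequality gives $\mathbf E\exp(c(e^*)^2)\le C$. On the block, $\tilde e_z(i)\le\mathbf E[e^*\mid Y_{z,1},\dots,Y_{z,i}]$. By the inequalities of Jensen and Doob, the maximum of $\tilde e_z$ over the block also has a sub-Gaussian tail.

A union bound over blocks shows that $\Lambda_t/K$ has a sub-Gaussian tail, uniformly in $t$. So does $K$, and hence their product has an exponential tail. A further union bound gives the estimate for $\mathcal B_t$.

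(ii) The first claim follows by comparing the denominators in $\Lambda_n$ and $\Lambda_t$. The others follow from
$$|\bar m_n-m_z|\le C(K+e_z(n))/\sqrt n,\qquad\mathbf E_n\|p'-p_z\|\le(e_z(n)+\tilde e_z(n))/\sqrt n.$$

(iii) On $[i,i+1]$, the logarithmic derivative of the prior density is at most $C(1+|i|)$ in absolute value. The density conditioned on this interval is therefore at most $C(1+|i|)$. The other variables are affine in $m_z$, with $\mathcal G_z$-measurable coefficients and slope at least $1/D$. □

PROOF OF LEMMA 2. Let $\tau$ be the first $i>n$ with $\xi_{n+1}+\dots+\xi_i\le-b$. Condition on the parameters. The summands are then i.i.d., with mean $\alpha$ and variance at most $C\Gamma^2$.

Suppose that $\alpha<0$. A normal variable $Z$ with variance $\sigma^2$ satisfies $\mathbf E[Z\mid Z\ge0]\le(\mathbf EZ)^++\sigma$. The mean overshoot at $\tau$ is therefore at most $|\alpha|+C\Gamma$. Wald's identity gives $|\alpha|\,\mathbf E(\tau-n)\le b+|\alpha|+C\Gamma$. Averaging over the posterior,
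$$\mathbf E_n[\alpha^-(\tau-n)]\le b+C\Gamma.\tag{A.1}$$

Suppose that $\alpha>0$. By Dubins and Savage (1965), a random walk with step mean $\alpha$ and step variance $\sigma^2$ ever falls to $-b$ with probability at most $1/(1+\alpha b/\sigma^2)$. Since $\alpha\ge\Delta$,
$$\mathbf P(\tau<\infty)\le\frac{C\Gamma^2}{b\Delta},\qquad\mathbf P(\tau=\infty)\ge\frac{\min(1,b\Delta)}{C\Gamma^2}.\tag{A.2}$$

Taking $b=\sqrt N$ proves (i). If $\nu_n\le\lambda$, the rule $\tau$ has a nonpositive expected discounted return. By (3.1), started at count $n$, this gives $N\,\mathbf E_n[\Delta^+;\tau=\infty]\le\mathbf E_n[\alpha^-(\tau-n)]$. Now (A.1) and (A.2) prove (ii). □

PROOF OF LEMMA 3. We may assume that $\delta$ is small, since $\nu_n(\tilde u,\tilde d)\ge-2\Gamma$. Regard the current posterior as the prior, so that $n=0$. Let $\tau=\tau(\lambda)$ in the frame $(u,d)$. Put $\Sigma=\sum_{i<\tau}\beta_i$, and let $\tilde\Sigma$ be the same sum with the discounts of $\tilde d$. Then $\mathbf E[\alpha\Sigma]>0$.

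We have $\Sigma\ge c\min(\tau,N)$ and $|\tilde\beta_i-\beta_i|\le(i\delta/N)(1-1/N)^{i-1}$. Thus $|\tilde\Sigma-\Sigma|\le C\delta\Sigma$, and
$$\mathbf E[\alpha\tilde\Sigma]\ge(1-C\delta)\mathbf E[\alpha\Sigma]-2C\delta\,\mathbf E[\alpha^-\Sigma]>-2C\delta\,\mathbf E[\alpha^-\Sigma].$$

Each index is nondecreasing in the posterior mean reward. With the noises and transitions fixed, $\Sigma$ is therefore nondecreasing in $m_z$. Chebyshev's association inequality gives $\mathbf E[m_z^-\Sigma]\le\mathbf E[m_z^-]\,\mathbf E\Sigma$. Since $\alpha^-\le m_z^-+C\Gamma$, we obtain $\mathbf E[\alpha\tilde\Sigma]>-C\Gamma\delta\,\mathbf E\tilde\Sigma$.

In the frame $(\tilde u,\tilde d)$ with a charge $\tilde\lambda\le\lambda$, the mean net reward is at least $\alpha-(1+\Gamma)\delta+\lambda-\tilde\lambda$. So $\tau$ has a positive expected return there when $\tilde\lambda=\lambda-C\Gamma\delta$ and $C$ is large. □

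PROOF OF LEMMA 4. The frame of $f$ is independent of the parameters of $z$, so we may condition on it. Write $\gamma=g_{f^z}$ and $\nu_n=\nu_n^f(z)$, and let $\gamma'=(m'+p'u)/p'd$.

(i) The first claim follows from $\nu_n\ge\bar\gamma_n$ and Lemma 1(ii). For the second, let $\ell=\ell(n)$, and suppose that $\Lambda_n\le c\sqrt\ell$ and $\nu_n\le\lambda:=\gamma+c\sqrt{\ell/n}$. Lemma 2(ii), with $b=\sqrt n$ and $\Gamma=C\sqrt\ell$, gives
$$\mathbf P_n(\gamma'>\lambda+n^{-1/2})\le C\ell^{3/2}n/N\le C\ell^{3/2}e^{-\ell}.$$

On the other hand, $K\|p'-p_z\|\le C\Lambda_n/\sqrt n$ with posterior probability at least $1/2$. In that case $\gamma'>\lambda+n^{-1/2}$ as soon as $m'-\bar m_n>Cc\sqrt{\ell/n}$. The same probability is therefore at least $C^{-1}\exp(-Cc^2\ell)$. Here $C$ does not depend on $c\le1$, and $\ell\ge c^{-2}$. For small $c$ the two bounds contradict each other.

(ii) Fix a dyadic $n\le N$, and let $\mathcal F_n$ be the event that $\nu_i<\gamma$ for some $n\le i<2n$. We first show that
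$$\mathbf P(\mathcal F_n)\le C(n/N)^{2/3}.\tag{A.3}$$
Put $\Gamma=(N/n)^{1/20}$. The event $\Lambda_n>\Gamma$ satisfies this bound by Lemma 1(i).

Consider the charges $\lambda_q=\bar\gamma_n+q/\sqrt n$, for integers $|q|\le C\Gamma$. Let $\tau_q$ be the first $i\in[n,2n)$ at which $\nu_i\le\lambda_q$ and $\|u\|,|\lambda_q|,|\bar m_i|\le C\Gamma$. If $\Lambda_n\le\Gamma$, some $\lambda_q$ lies in $[\gamma,\gamma+n^{-1/2})$. If $\mathcal F_n$ also occurs, then $\tau_q<\infty$ for this $q$.

At time $\tau_q$, Lemma 2(ii) bounds the posterior probability of $\gamma'>\lambda_q+n^{-1/2}$ by $C\Gamma^3n/N$. Adding $3D/\sqrt n$ to $m'$ carries the event $\gamma'\ge\lambda_q-n^{-1/2}$ into this event. The shift is a bounded number of posterior standard deviations, so its likelihood ratio has a bounded tenth moment. By Hölder's inequality,
$$\mathbf P(\tau_q<\infty,\ \gamma\ge\lambda_q-n^{-1/2})\le C(\Gamma^3n/N)^{9/10}.$$
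Summing over $q$ proves (A.3).

By (i), the shortfall over the block $[n,2n)$ is at most $C\Lambda_n/\sqrt n$. For $n\le N$ it vanishes outside $\mathcal F_n$. Hölder's inequality now gives
$$\mathbf E[G_z^f\Lambda_t^3]\le C\sum_{n\text{ dyadic}}n^{-1/2}\min(1,n/N)^{3/5}\le C/\sqrt N.$$

(iii) Apply Lemma 2(ii) at the time $\tau(g_f)$, with $b=1$ and $\Gamma=DK_z+|\bar m_{\tau(g_f)}|$. Doob's inequality gives $\mathbf E\sup_n|\bar m_n|^3\le C$.

(iv) We must bound $N\,\mathbf E[\Delta_z^+(1-\beta_{\tau_z});\tau_z<\infty]$. Suppose that $\Delta_z>0$ and $n\le\tau_z<2n$, with $n$ dyadic. By (i), $\alpha_z\le C\Lambda_n/\sqrt n$ and $\Lambda_n\ge c\sqrt{\ell(n)}$. Moreover, $N(1-\beta_{\tau_z})\le C\min(n,N)$. By Lemma 1 this block contributes at most $C\min(1,N/n)\exp(-c\sqrt{\ell(n)})$. These terms have a bounded sum. □

**References**

Bellman, R., R. Kalaba (1959). On adaptive control processes. *IRE Trans. Automat. Control* **4** 1–9.

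Boone, V. (2025). Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.

Boone, V., O.-A. Maillard (2025). The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.

Burnetas, A. N., M. N. Katehakis (1997). Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.* **22** 222–255.

Burnetas, A. N., M. N. Katehakis (2003). Asymptotic Bayes analysis for the finite-horizon one-armed-bandit problem. *Probab. Engrg. Inform. Sci.* **17** 53–82.

Chang, F., T. L. Lai (1987). Optimal stopping and dynamic allocation. *Adv. Appl. Probab.* **19** 829–853.

Dubins, L. E., L. J. Savage (1965). A Tchebycheff-like inequality for stochastic processes. *Proc. Nat. Acad. Sci. USA* **53** 274–275.

Duff, M. O., A. G. Barto (1997). Local bandit approximation for optimal learning problems. *Adv. Neural Inform. Process. Systems* **9**.

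Ghavamzadeh, M., S. Mannor, J. Pineau, A. Tamar (2015). Bayesian reinforcement learning: A survey. *Found. Trends Mach. Learn.* **8**.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

Gittins, J. C., K. Glazebrook, R. Weber (2011). *Multi-Armed Bandit Allocation Indices*, 2nd ed. Wiley.

Graves, T. L., T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* **35** 715–743.

Guez, A., D. Silver, P. Dayan (2012). Efficient Bayes-adaptive reinforcement learning using sample-based search. *Adv. Neural Inform. Process. Systems* **25**.

Kolter, J. Z., A. Y. Ng (2009). Near-Bayesian exploration in polynomial time. *Proc. 26th Internat. Conf. Machine Learning*.

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* **15** 1091–1114.

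Lai, T. L., H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6** 4–22.

Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Proc. 29th Conf. Learning Theory*.

Martin, J. J. (1967). *Bayesian Decision Problems and Markov Chains*. Wiley.

Meuleau, N., P. Bourgine (1999). Exploration of multi-state environments: Local measures and back-propagation of uncertainty. *Machine Learning* **35** 117–154.

Ok, J., A. Proutiere, D. Tranos (2018). Exploration in structured reinforcement learning. *Adv. Neural Inform. Process. Systems* **31**.

Osband, I., D. Russo, B. Van Roy (2013). (More) efficient reinforcement learning via posterior sampling. *Adv. Neural Inform. Process. Systems* **26**.

Russo, D. (2021). A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Oper. Res.* **69** 273–278.

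Weber, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.
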